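# When Do Added Edges Help Structured Variational Inference? A Lower Bound and a Threshold for Bounded-Degree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational algorithms with overlapping clusters may couple variables that are not adjacent in the target model. We ask how far such added edges can reduce the KL divergence at a given treewidth. For Ising models with maximum degree $\Delta$, couplings of magnitude at most $\beta$, and bounded fields, the answer changes at the tree uniqueness threshold. If $(\Delta-1)\tanh\beta<1$, then on every model, deleting edges comes within a constant factor of the best approximation of the same treewidth. If $(\Delta-1)\tanh\beta>1$, there are models on which added edges give arbitrarily small error at a fixed treewidth, while all subgraphs of any prescribed treewidth give arbitrarily large error. The first result rests on a lower bound for all bounded-degree models whose single-variable conditional probabilities are bounded away from zero.

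## 1. Introduction

Exact inference in a graphical model is practical when its graph has small treewidth. When the treewidth is large, a variational algorithm replaces the target distribution $P=\tilde P/Z_P$ by a distribution $Q$ of small treewidth and uses the identity

$$\log Z_P=\sum_x Q(x)\log\frac{\tilde P(x)}{Q(x)}+D(Q\,\|\,P).$$

The sum is a computable lower bound on $\log Z_P$, and the KL divergence is its error. In applications, $P$ is often a posterior and $Z_P$ is the likelihood of the data.

The usual choice of $Q$ keeps a tractable subgraph of the model (Saul & Jordan, 1996; Bouchard-Côté & Jordan, 2009). Wiegerinck (2000) allows arbitrary overlapping clusters, and algorithm VIP* of Geiger, Meek & Wexler (2006) updates such clusters efficiently. To meet its compatibility conditions, VIP* uses edges that the model does not have. On a grid, for instance, it joins the vertices of each column to the middle vertex of that column. This raises the question of how much accuracy could be gained by choosing the added edges optimally.

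We give three results. First, we bound from below the error of every choice of clusters. Suppose that $P$ has bounded degree and that its single-variable conditional probabilities are bounded away from zero. Then every $Q$ of treewidth $w$ has error at least a constant times the least total squared strength of a set of edges whose deletion leaves treewidth $w$. The two widths are equal, and the constant depends neither on $w$ nor on the number of variables. Equality of the widths matters because the cost of inference is exponential in $w$.

Second, we locate the point at which added edges begin to matter for Ising models with degree at most $\Delta$, couplings of magnitude at most $\beta$, and bounded fields. They gain at most a constant factor when $(\Delta-1)\tanh\beta<1$. When $(\Delta-1)\tanh\beta>1$, they can gain an unbounded factor at a fixed treewidth, even against subgraphs of any larger prescribed treewidth. We do not settle the case of equality.

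Third, we show that if deterministic equality constraints are allowed, the unbounded gain occurs already at treewidth one, however weak the remaining couplings are.

## 2. Background

Let $X_v$, $v\in V$, be finitely many variables, each with a finite domain of at least two values. A distribution *factors over* a graph on $V$ if it is proportional to a product of non-negative potentials on cliques of that graph. The target $P$ factors over a graph $G$, and $N(v)$ is the set of neighbors of $v$ in $G$. Subgraphs are always spanning, and logarithms are natural. We use the chain rule for KL divergence, its joint convexity, and Pinsker's inequality $D(Q\,\|\,P)\ge\frac12\|Q-P\|_1^2$ (Cover & Thomas, 1991).

A *tree decomposition* of a graph assigns a bag $B_t\subseteq V$ to each node $t$ of a tree. Every edge must lie in a bag, and the nodes whose bags contain $v$ must form a non-empty subtree $T_v$. The *treewidth* is the least possible value of $\max_t|B_t|-1$.

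**Definition:** Let $\mathrm{any}_w(P)$ be the infimum of $D(Q\,\|\,P)$ over all $Q$ that factor over some graph on $V$ of treewidth at most $w$. Let $\mathrm{sub}_w(P)$ be the same infimum with the graph restricted to be a subgraph of $G$.

The potentials are arbitrary in both cases. Thus $\mathrm{any}_w(P)$ bounds from below the error of VIP* for every choice of clusters and subsets whose graph has treewidth at most $w$.

**Definition:** The distribution $P$ is *$(\Delta,p)$-bounded* if it is strictly positive, $G$ has maximum degree at most $\Delta$, and $P(x_v\mid x_{V\setminus v})\ge p>0$ for all $v$ and $x$. The *strength* of an edge $uv$ is

$$a_{uv}=\max\ \log\frac{P(x_v\mid z)\,P(x_v'\mid z')}{P(x_v'\mid z)\,P(x_v\mid z')},$$

where $x_v,x'_v$ range over values of $X_v$, and $z,z'$ range over instantiations of $V\setminus v$ that differ only at $u$. Let $\mathrm{del}_w(P)$ be the minimum of $\sum_{e\in G\setminus H}a_e^2$ over subgraphs $H$ of treewidth at most $w$.

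The strength is a conditional log odds ratio. It is symmetric in $u$ and $v$ and is at most $2\log(1/p)$.

An *Ising model* has the form $P(x)\propto\exp\big(\sum_{uv\in G}J_{uv}x_ux_v+\sum_vh_vx_v\big)$ with $x_v=\pm1$. Here $a_{uv}=4|J_{uv}|$. If its degrees are at most $\Delta$, $|J_{uv}|\le\beta$, and $|h_v|\le h$, it is $(\Delta,p)$-bounded with $p=1/(1+e^{2(\Delta\beta+h)})$.

Several earlier results concern the structure of $Q$. Wiegerinck (2000) gives rules that simplify a chosen family without loss of accuracy. Xing, Jordan & Russell (2004) relate the error of disjoint clusters to the weight of the edges between them. Jain, Koehler & Mossel (2018) show that a broad class of variational families has linear error in the worst case, by taking disjoint copies of one model. Jog & Loh (2015) bound from below the divergence caused by one missing edge in a Gaussian model, and show that it need not grow appreciably with the number of differing edges. Le (2026) determines the order of the KL error of polynomial-size decomposable circuits for a family of distributions on grids. To our knowledge, no earlier result compares arbitrary graphs with subgraphs of the same treewidth on every bounded-degree model.

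## 3. A Lower Bound for Arbitrary Clusters

Given $Q$, we must find a subgraph of $G$ of the same treewidth whose missing edges are paid for by $D(Q\,\|\,P)$. It is not enough to keep the edges covered by the clusters of $Q$.

**Example 1** *Let $P$ be a zero-field Ising model on $n$ disjoint edges $u_iv_i$, and let $Q$ be $P$ conditioned on $\prod_ix_{u_i}=1$. Then $D(Q\,\|\,P)=\log 2$. Under $Q$, each $x_{u_i}$ is the product of the other $x_{u_j}$. Hence $Q$ factors over the clusters $\{u_1,\dots,u_n\}$ and $\{v_i\}\cup\{u_j:j\ne i\}$, which form a junction tree and contain no edge of $G$.*

A cluster can therefore carry information about variables outside it. Lemmas 1 and 2 find a small set $R$ whose removal frees enough room in every bag to insert the affected variables explicitly. Lemma 3 charges to the divergence each edge that crosses a separator carrying no such information. Theorem 1 combines the two.

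The first lemma repeats a greedy selection several times, in the manner of the sparse connectivity certificates of Nagamochi & Ibaraki (1992).

**Lemma 1** *Let $g$ be a function on the subsets of a finite set $I$, with $g(\emptyset)=0$. Suppose that the increments $g(i\mid A)=g(A\cup\{i\})-g(A)$, for $i\notin A$, lie in $[0,L]$ and are non-decreasing in $A$. For every $\eta>0$ and integer $n\ge1$, there is a set $I^*\subseteq I$ with $|I^*|\le 2n\,g(I)/\eta$ such that, for every $A\subseteq I$,*

$$\big|\{i\notin A\cup I^*:\ g(i\mid A)\ge\eta\}\big|\le\frac{2L}{n\eta}\,|A\cap I^*|.\tag{1}$$

**Proof:** Construct disjoint sets $I_1,\dots,I_n$ in turn. Start with $I_j$ empty. While some $i\notin I_1\cup\dots\cup I_j$ satisfies $g\big(i\mid I\setminus(I_j\cup\{i\})\big)\ge\eta/2$, add it to $I_j$. Each addition lowers $g(I\setminus I_j)$ by at least $\eta/2$, so $|I_j|\le2g(I)/\eta$. Let $I^*=\bigcup_jI_j$.

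Fix $A$, and let $F$ be the set counted in Eq. 1. Add its elements one at a time, first to $A$ and then to $A\setminus I_j$. Monotonicity of the increments and the stopping rule for $I_j$ give

$$g(A\cup F)-g(A)\ge\eta|F|,\qquad g\big((A\setminus I_j)\cup F\big)-g(A\setminus I_j)\le\eta|F|/2.$$

We also have $g(A)\ge g(A\setminus I_j)$ and $g(A\cup F)\le g((A\setminus I_j)\cup F)+L|A\cap I_j|$. Hence $\eta|F|/2\le L|A\cap I_j|$. Summing over $j$ gives Eq. 1. □

In the next two lemmas, $P$ is $(\Delta,p)$-bounded, $D=D(Q\,\|\,P)$, and $\mu=p^\Delta$. Expectations are under $Q$.

**Definition:** A set $B\subseteq V$ *exposes* a vertex $v$ if there is a non-empty set $O\subseteq N(v)\setminus B$ for which the event

$$\min_{x_O}Q(x_O\mid X_B)<\mu/2$$

has $Q$-probability at least $\mu/4$.

**Lemma 2** *There is a constant $K_1=K_1(\Delta,p)$ with the following property. For every $Q$, there is a set $R\subseteq V$ with $|R|\le K_1D$ such that every $B\subseteq V$ exposes at most $|B\cap R|/3$ vertices outside $R$.*

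**Proof:** Color the vertices with $\Delta^3+1$ colors so that vertices of equal color are at distance at least four. Divide the pairs $(v,O)$ with $\emptyset\ne O\subseteq N(v)$ into $\chi=(\Delta^3+1)2^\Delta$ classes, so that within a class the vertices $v$ are distinct and have equal color. The sets $O$ in one class are then pairwise disjoint and non-adjacent.

Fix a class $\{(v_i,O_i):i\in I\}$. Write $Y_i=X_{O_i}$, and let $U$ consist of the variables outside all the $O_i$. Under $P$, the $Y_i$ are independent given $U$, and $P(y_i\mid U)\ge\mu$. Define

$$g(A)=E\,D\big(Q(Y_A\mid U)\,\|\,P(Y_A\mid U)\big).$$

The chain rule gives $g(I)\le D$ and

$$g(i\mid A)=E\,D\big(Q(Y_i\mid Y_A,U)\,\|\,P(Y_i\mid U)\big).$$

These increments lie in $[0,L]$ for $L=\log(1/\mu)$, and convexity shows that they are non-decreasing in $A$. Apply Lemma 1 with $\eta=\mu^3/8$ and $n=\lceil6\chi L/\eta\rceil$. Let $R$ be the union of the sets $\{v_i\}\cup O_i$ over all $i\in I^*$ and all classes. Then $|R|\le2(\Delta+1)\chi nD/\eta$.

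Now let $B$ expose $v\notin R$ through a set $O$. Let $i$ be the index of $(v,O)$ in its class, and put $A=\{j\in I:O_j\cap B\ne\emptyset\}$. Then $i\notin A\cup I^*$. Since $X_B$ is a function of $(Y_A,U)$, joint convexity gives

$$g(i\mid A)\ge E\,D\Big(Q(Y_i\mid X_B)\ \Big\|\ E\big[P(Y_i=\cdot\mid U)\mid X_B\big]\Big).$$

The second distribution gives every value mass at least $\mu$. With probability at least $\mu/4$, the first gives some value mass below $\mu/2$. Pinsker's inequality yields $g(i\mid A)\ge(\mu/4)(\mu^2/2)=\eta$.

By Eq. 1, each class therefore accounts for at most $|A\cap I^*|/(3\chi)$ exposed vertices outside $R$. The sets $O_j$ of a class are disjoint, so $|A\cap I^*|\le|B\cap R|$. Summing over the classes proves the claim. □

Suppose now that $Q$ factors over a graph of treewidth at most $w$. Fix a rooted tree decomposition of that graph with bags of size at most $w+1$. By duplicating bags, we may assume that each node has at most three neighbors.

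For a non-root node $t$, let the separator $S_t$ be the intersection of $B_t$ with its parent's bag. Let $V_t$ be the set of vertices that occur only in the subtree rooted at $t$. Every clique lies in a bag, so under $Q$ the variables in $V_t$ are independent of those outside $V_t\cup S_t$, given $X_{S_t}$.

Order the vertices by the depth of the highest node of $T_v$, breaking ties arbitrarily. Then every vertex of $S_t$ precedes every vertex of $V_t$. Color $G$ properly with $\Delta+1$ colors. Let $Z_v$ contain all vertices except $v$ and the later vertices of its color, and put

$$\delta_v=E\,D\big(Q(X_v\mid X_{Z_v})\,\|\,P(X_v\mid X_{N(v)})\big).$$

Under $P$, the variables of one color are independent given all the others. The chain rule, applied to each color, therefore gives

$$\sum_v\delta_v\le(\Delta+1)D.\tag{2}$$

**Lemma 3** *Let $R$ be as in Lemma 2. Let $uv$ be an edge of $G$ with $v\in V_t\setminus R$ and $u\notin V_t\cup S_t$. If $S_t$ does not expose $v$, then $a_{uv}^2\le K_2\delta_v$, where $K_2=32/(\mu p)^2$.*

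**Proof:** The logarithm is $(1/p)$-Lipschitz on $[p,1]$. Hence there are instantiations $z,z'$ of $N(v)$, differing only at $u$, with $\|P(X_v\mid z)-P(X_v\mid z')\|_1\ge p\,a_{uv}$. By Pinsker's inequality and the triangle inequality, every distribution $\phi$ of $X_v$ satisfies

$$D\big(\phi\,\|\,P(X_v\mid z)\big)+D\big(\phi\,\|\,P(X_v\mid z')\big)\ge p^2a_{uv}^2/4.\tag{3}$$

Put $O=N(v)\setminus(V_t\cup S_t)$ and $W=S_t\cup(Z_v\cap V_t)$. Then $u\in O$ and $N(v)\setminus O\subseteq W\subseteq Z_v$. Conditional independence across $S_t$ gives

$$Q(X_v\mid X_{Z_v})=Q(X_v\mid X_W),\qquad Q(X_O\mid X_W)=Q(X_O\mid X_{S_t}).$$

Let $\mathcal E$ be the event that $X_{N(v)\setminus O}$ agrees with $z$ and that $\min_{x_O}Q(x_O\mid X_{S_t})\ge\mu/2$. This event is determined by $X_W$. By Lemma 2, the empty set does not expose $v$, so its first condition has probability at least $\mu/2$. Its second condition fails with probability less than $\mu/4$. Thus $Q(\mathcal E)\ge\mu/4$.

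Fix a value of $X_W$ in $\mathcal E$. The instantiations $z$ and $z'$ each have conditional probability at least $\mu/2$, and $Q(X_v\mid X_{Z_v})$ is the same distribution for both. Eq. 3 gives $\delta_v\ge(\mu/4)(\mu/2)\,p^2a_{uv}^2/4$. □

**Theorem 1 (Lower bound at equal width)** *There is a constant $K=K(\Delta,p)$ such that every $(\Delta,p)$-bounded distribution $P$ and every $w\ge0$ satisfy*

$$\mathrm{del}_w(P)\le K\cdot\mathrm{any}_w(P).$$

**Proof:** Take $Q$, its tree decomposition, and $R$ as above. Obtain $H$ from $G$ by deleting every edge that meets $R$, and every edge $uv$ with $a_{uv}^2\le K_2\max(\delta_u,\delta_v)$. By Lemma 2 and Eq. 2,

$$\sum_{e\in G\setminus H}a_e^2\le\big(4\Delta K_1\log^2(1/p)+\Delta(\Delta+1)K_2\big)D.$$

It remains to show that $H$ has treewidth at most $w$. Throughout, $T_v$, $S_t$ and $V_t$ refer to the original decomposition.

Remove $R$ from all bags. Consider an edge $uv$ of $H$ for which $T_u$ and $T_v$ are disjoint, and let $s$ be the highest node on the shortest path between them. Insert $v$ into the bags on this path from $T_v$ to $s$, and insert $u$ into those from $T_u$ to $s$. After this is done for all such edges, every edge of $H$ lies in a bag, and the bags containing any given vertex are still connected.

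Suppose that the portion from $T_v$ to $s$ uses the tree edge from a node $t$ to its parent. This edge has $T_v$ on its lower side and $T_u$ on its upper side. Hence $v\in V_t$ and $u\notin V_t\cup S_t$. Since $uv$ was not deleted, $v\notin R$, and Lemma 3 shows that $S_t$ exposes $v$.

Every vertex newly inserted into a bag $B$ is therefore outside $R$ and exposed by a separator incident to that bag. There are at most three such separators, and each is contained in $B$. By Lemma 2, at most $|B\cap R|$ vertices are inserted, which is the number removed. No bag has grown. The vertices of $R$ are isolated in $H$ and can be given singleton bags. □

When no edge is weak, the bound is tight up to a constant at every temperature. Let $\kappa_w(G)$ be the size of a smallest *$w$-cutset*, that is, a set of vertices whose removal leaves treewidth at most $w$ (Bidyuk & Dechter, 2004).

**Corollary 1** *If $P$ is $(\Delta,p)$-bounded and every edge has strength at least $a>0$, then*

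$$\frac{a^2}{K}\,\kappa_w(G)\le\mathrm{any}_w(P)\le\mathrm{sub}_w(P)\le\kappa_w(G)\log\frac1p.$$

**Proof:** Choosing one endpoint of each deleted edge gives a $w$-cutset, so $\mathrm{del}_w(P)\ge a^2\kappa_w(G)$. For the last inequality, condition $P$ on any instantiation $x_C$ of a smallest $w$-cutset $C$. The result factors over a subgraph of treewidth at most $w$. Its divergence from $P$ is $-\log P(x_C)\le|C|\log(1/p)$. □

On these models, no clustering improves by more than a constant factor on fixing a smallest cutset to a single value. For example, on an $N\times N$ grid with fixed $a$ and $p$, the optimal error is $\Theta(N^2/w)$ for $1\le w\le N/2$. Removing every $(w+1)$-st column gives a $w$-cutset, while each $2w\times2w$ subgrid has treewidth $2w$ and must lose at least $w$ vertices.

## 4. Subgraphs below the Uniqueness Threshold

We now match Theorem 1 for Ising models in which edges may be arbitrarily weak. Write $\theta=\tanh\beta$. Let $\sigma_G(u,S)$ be the sum of $\theta^{\ell}$ over all self-avoiding paths in $G$ from $u$ to a vertex of $S$, where $\ell\ge0$ is the length of the path. The next lemma is a standard consequence of the telescoping argument of Weitz (2006). We include its short proof.

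**Lemma 4** *Consider an Ising model on $G$ with $|J_e|\le\beta$ and arbitrary fields. If $F$ depends only on $x_S$ and $|F|\le1$, then*

$$\big|E[F\mid x_u=1]-E[F\mid x_u=-1]\big|\le2\sigma_G(u,S).$$

**Proof:** We use induction on the number of vertices. If $u\in S$, then $\sigma_G(u,S)\ge1$ and the claim holds. Otherwise, the two conditional distributions are Ising models on $G-u$ whose fields differ by $2J_{uv}$ at each $v\in N(u)$. Change these fields one at a time. The change at $v$ preserves the distribution given $x_v$, and alters the probability of $x_v=1$ by at most $\tanh|J_{uv}|\le\theta$. By induction, it alters $E[F]$ by at most $2\theta\,\sigma_{G-u}(v,S)$. These bounds sum to $2\sigma_G(u,S)$. □

**Theorem 2 (Bounded gain)** *Suppose that $\gamma=1-(\Delta-1)\tanh\beta>0$. For every $h\ge0$, there is a constant $K'=K'(\Delta,\beta,h)$ such that every Ising model $P$ with degrees at most $\Delta$, $|J_e|\le\beta$ and $|h_v|\le h$ satisfies*

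$$\mathrm{sub}_w(P)\le\frac{\Delta}{8\gamma}\,\mathrm{del}_w(P)\le K'\cdot\mathrm{any}_w(P)\qquad\text{for all }w\ge0.$$

*The first bound is met by deleting edges and leaving all other parameters unchanged.*

**Proof:** Let $H$ attain $\mathrm{del}_w(P)$, and obtain $Q$ from $P$ by setting the couplings outside $H$ to zero. Put $f=\sum_{uv\in G\setminus H}J_{uv}x_ux_v$ and $P_s\propto Qe^{sf}$. Taylor's formula for $s\mapsto\log E_Q\,e^{sf}$ gives

$$D(Q\,\|\,P)=\int_0^1(1-s)\,\mathrm{Var}_{P_s}(f)\,ds.\tag{4}$$

Fix $s\in[0,1]$. Let $uv$ and $e$ be edges, and let $F$ be the product of the two spins of $e$. Apply Lemma 4 to $P_s$ with $x_v$ fixed, and then with $x_u$ fixed. It shows that $E[F\mid x_u,x_v]$ ranges over an interval of length at most $2\sigma_G(u,e)+2\sigma_G(v,e)$. Hence

$$|\mathrm{Cov}(x_ux_v,F)|\le\sigma_G(u,e)+\sigma_G(v,e).$$

At most $\Delta(\Delta-1)^{\ell-1}$ self-avoiding paths of length $\ell\ge1$ start at $u$, and each endpoint lies in at most $\Delta$ edges. Thus $\sum_e\sigma_G(u,e)\le\Delta(1+\Delta\theta/\gamma)\le2\Delta/\gamma$.

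The covariance matrix of the edge products therefore has absolute row sums, and hence eigenvalues, at most $4\Delta/\gamma$. Eq. 4 gives $D(Q\,\|\,P)\le(2\Delta/\gamma)\sum_{e\in G\setminus H}J_e^2$. This is the first inequality, because $a_e=4|J_e|$. The second follows from Theorem 1. □

## 5. Added Edges above the Uniqueness Threshold

In this section we construct models on which added edges have an unbounded advantage. Many weak edges jointly produce an effective coupling between two non-adjacent variables. One added edge reproduces this coupling, whereas a subgraph can keep only a small fraction of the weak edges. Lemma 5 shows that the difference is large when many such pairs of variables are correlated with one another. Lemmas 6 and 7 supply these correlations at bounded treewidth, and Theorem 3 follows.

**Definition:** Let $\Delta\ge3$. A *core* is a zero-field Ising model with positive couplings and degrees at most $\Delta$, together with a set of *ports*. The ports are vertices of degree at most $\Delta-1$, any two of which are positively correlated. We allow infinite couplings, which denote equality constraints. The *gain* $\Lambda$ of the core is the largest eigenvalue of the matrix $M_{ab}=(E[x_ax_b])^2$, indexed by ports.

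Given a core, let $z$ be the positive unit eigenvector of $M$ for $\Lambda$. The construction has three parameters: a power of two $r$, and numbers $\tau\in(0,1)$ and $\varepsilon>0$.

Join each port by an edge to the root of a new complete binary tree with $n=r^2$ leaves. Give all the new edges the coupling $\tanh^{-1}\tau$. Call the $r$ subtrees rooted at depth $\log_2r$ the *rows* of the tree, and let $(i,j)$ denote the $j$-th leaf of row $i$. Let $P_0$ consist of two independent copies of the resulting model, called the left and right halves. Write $x_a$ and $y_a$ for the two copies of port $a$.

For each port $a$ and all $i,j$, join its left leaf $(i,j)$ to its right leaf $(j,i)$ by a *crossing edge* with coupling $\varepsilon z_a$. This defines the target $P_\varepsilon$, whose degrees are at most $\Delta$. Finally, put $\rho=\tau^{1+2\log_2r}$ and

$$Q_\varepsilon\propto P_0\,e^{\varepsilon\varphi},\qquad\varphi=n\rho^2\sum_az_ax_ay_a.\tag{5}$$

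Thus $Q_\varepsilon$ replaces the $n$ crossing edges of each port by one added edge.

**Lemma 5** *For every $w\ge1$, $\beta>0$ and $\delta\in(0,1)$, there is a number $\Lambda_0$ with the following property. For every core of gain at least $\Lambda_0$, one can choose $r,\tau,\varepsilon$ and an integer $N$ so that all couplings of $P_\varepsilon$ outside the two cores lie in $(0,\beta]$, and*

$$N\cdot D(Q_\varepsilon\,\|\,P_\varepsilon)\le\delta,\qquad N\cdot\mathrm{sub}_w(P_\varepsilon)\ge1/\delta.$$

**Proof:** Choose $r\ge1024\,w/\delta^2$ and put $k=2rw$, so that $k\le n/2$. All moments below are under $P_0$.

*A variance formula.* The products of the two spins on the edges of the attached trees have mean $\tau$. They are independent of each other and of the cores. Hence the product of the two spins on crossing edge $e$ of port $a$ can be written as $x_ay_a\omega_{a,e}$. The vectors $\omega_a$ are identically distributed, are independent of each other and of the cores, and have entries of mean $\rho^2$.

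Their covariance matrix $\Sigma$ depends only on $r$ and $\tau$, and tends to the identity as $\tau\to0$. Choose $\tau$ so that $\rho^4=1/(k\Lambda)$. If $\Lambda_0$ is large enough, then $\tau\le\tanh\beta$ and the eigenvalues of $\Sigma$ lie in $[\frac12,2]$.

For coefficients $c=(c_{a,e})$, put $F_c=\sum_{a,e}c_{a,e}x_ay_a\omega_{a,e}$ and $s_a=\sum_ec_{a,e}$. Then $F_c$ has mean zero, and

$$\mathrm{Var}(F_c)=\rho^4s^\top Ms+\sum_ac_a^\top\Sigma c_a\ \ge\ \frac{(z^\top s)^2}{k}+\frac{\|c\|_2^2}{2}.\tag{6}$$

The inequality uses that $M$, the covariance matrix of the products $x_ay_a$, is positive semidefinite.

We have $P_\varepsilon\propto P_0e^{\varepsilon f}$, where $f$ is $F_c$ with $c_{a,e}=z_a$ throughout. Taylor expansion gives, uniformly over bounded functions $\psi$,

$$D(Q\,\|\,P_\varepsilon)=\tfrac12\varepsilon^2\,\mathrm{Var}(f-\psi)+O(\varepsilon^3)\qquad\text{when }Q\propto P_0e^{\varepsilon\psi}.\tag{7}$$

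*Added edges.* The function $f-\varphi=\sum_az_ax_ay_a\sum_e(\omega_{a,e}-\rho^2)$ has variance $\mathbf 1^\top\Sigma\mathbf 1\le2n$. By Eq. 7, for all small $\varepsilon$,

$$D(Q_\varepsilon\,\|\,P_\varepsilon)\le2n\varepsilon^2.\tag{8}$$

*Subgraphs.* We claim that

$$\liminf_{\varepsilon\to0}\frac{\mathrm{sub}_w(P_\varepsilon)}{\varepsilon^2}\ge\frac{n^2}{64k}=\frac{nr}{128w}.\tag{9}$$

Assume that the limit inferior is finite, and take a sequence of values of $\varepsilon$ attaining it. For each, choose a subgraph approximation $Q$ whose error is within $\varepsilon^3$ of $\mathrm{sub}_w(P_\varepsilon)$. After passing to a subsequence, all of these factor over one subgraph $H$ of treewidth at most $w$.

Pinsker's inequality gives $\|Q-P_0\|_1=O(\varepsilon)$. Since the divergence is finite, $Q$ eventually has the same support as $P_0$. On that support, $\psi=\varepsilon^{-1}\log(Q/P_0)$ remains bounded, so Eq. 7 applies.

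Every edge within a row belongs to $H$. Otherwise its conditional log odds ratio would be zero under $Q$, although it converges to its non-zero value under $P_0$. Contract each of the $2r$ rows belonging to a port. The crossing edges of that port which lie in $H$ become distinct edges of a minor of $H$ with $2r$ vertices. This minor has treewidth at most $w$, and hence at most $2rw=k$ edges. So $H$ keeps at most $k$ crossing edges per port.

The crossing edges form a matching between the halves, so they lie in no triangle. Consequently, $f-\psi$ is the sum of a function of the left half, a function of the right half, and a function $F_c$ with $c_{a,e}=z_a$ on every crossing edge outside $H$. Reversing all spins of either half preserves $P_0$ and negates $F_c$. Therefore $F_c$ is uncorrelated with the other two terms, and $\mathrm{Var}(f-\psi)\ge\mathrm{Var}(F_c)$.

Split $z^\top s=\sum_{a,e}z_ac_{a,e}$ into the edges outside $H$ and those in $H$, and apply the Cauchy–Schwarz inequality to the latter. This gives

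$$z^\top s\ge n-k-\sqrt k\,\|c\|_2.$$

Thus either $\|c\|_2\ge n/(4\sqrt k)$ or $z^\top s\ge n/4$. In both cases, Eq. 6 gives $\mathrm{Var}(F_c)\ge n^2/(32k)$. Eq. 7 now proves Eq. 9.

*Choice of $N$.* Take $\varepsilon\le\beta$ so small that Eq. 8 holds, $2n\varepsilon^2\le\delta$, and $\mathrm{sub}_w(P_\varepsilon)\ge nr\varepsilon^2/(256w)$. Put $N=\lfloor\delta/(2n\varepsilon^2)\rfloor$. Eq. 8 gives the first assertion. Since $N\ge\delta/(4n\varepsilon^2)$, we also have $N\cdot\mathrm{sub}_w(P_\varepsilon)\ge\delta r/(1024w)\ge1/\delta$. □

To obtain cores of large gain, we use the phase gadgets introduced by Sly (2010). For $x\in\{\pm1\}^q$, write $\pi_\pm(x)=\prod_{i=1}^q(1\pm mx_i)/2$.

**Lemma 6** (Sly & Sun, 2014, Proposition 4.2; Galanis, Štefankovič & Vigoda, 2016) *Suppose that $(\Delta-1)\tanh\beta>1$. There is $m\in(0,1)$ with the following property. For every $q$ and every $\zeta>0$, there is a finite graph $\Gamma$ of maximum degree at most $\Delta$ with $q$ terminals of degree at most $\Delta-1$. In the zero-field Ising model on $\Gamma$ with all couplings $\beta$, the distribution of the terminals is within total variation $\zeta$ of $(\pi_++\pi_-)/2$.*

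The cited results concern antiferromagnets on bipartite graphs, conditioned on a phase. Reversing the spins on one side and averaging over global spin reversal gives the form above. Carlson, Davies, Kolla & Perkins (2022, Section 3.2) also state a ferromagnetic version.

**Lemma 7** *If $(\Delta-1)\tanh\beta>1$, there is $w_1=w_1(\Delta,\beta)$ such that cores of treewidth at most $w_1$, with all couplings equal to $\beta$, attain arbitrarily large gain.*

**Proof:** Take a gadget $\Gamma$ with three groups of $q$ terminals, where $q$ and the accuracy $\zeta$ are chosen below. Put a copy of $\Gamma$ at each node of a complete binary tree of depth $d$. For each tree edge, join one group at each end by a perfect matching with couplings $\beta$, using no group twice. At each of the $2^d$ leaves, take the first terminal of an unused group as a port. The treewidth is less than $2|\Gamma|$ for every $d$.

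The path between two distinct ports $a$ and $b$ passes through $\ell\le2d+1$ gadgets. By Griffiths' inequality, deleting edges in a zero-field ferromagnet cannot increase a correlation (Griffiths, 1967). It therefore suffices to bound the correlation in this chain of gadgets.

Let $A_j$ be the $2^q\times2^q$ matrix giving the joint distribution of the two relevant groups in the $j$-th gadget, taken in isolation. Put $W(x,x')=\prod_i(1+\theta x_ix_i')$ and $T_j=A_jW$, and let $\xi$ be the vector $\xi(x)=x_1$. Since $W\mathbf 1=2^q\mathbf 1$ and $W\xi=2^q\theta\xi$, the correlation in the chain equals

$$\frac1\theta\cdot\frac{\xi^\top T_1\cdots T_\ell\,\xi}{\mathbf 1^\top T_1\cdots T_\ell\,\mathbf 1}.\tag{10}$$

Each $T_j$ preserves the spaces of vectors that are even and odd under $x\mapsto-x$. Put $\pi_{\rm e}=(\pi_++\pi_-)/2$ and $\pi_{\rm o}=(\pi_+-\pi_-)/2$. As $\zeta\to0$, every $A_j$ tends to $\pi_{\rm e}\pi_{\rm e}^\top+\pi_{\rm o}\pi_{\rm o}^\top$. Thus $T_j$ tends to $\pi_{\rm e}(W\pi_{\rm e})^\top$ on even vectors and to $\pi_{\rm o}(W\pi_{\rm o})^\top$ on odd vectors. The non-zero eigenvalues of these rank-one maps are

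$$\lambda_{\rm e}=\frac{(1+\theta m^2)^q+(1-\theta m^2)^q}{2},\qquad\lambda_{\rm o}=\frac{(1+\theta m^2)^q-(1-\theta m^2)^q}{2}.$$

Fix $q$ so that $\lambda_{\rm o}/\lambda_{\rm e}\ge0.95$.

Let $\alpha(y)=\pi_{\rm o}^\top Wy$. We have $\alpha(\pi_{\rm o})=\lambda_{\rm o}$, $\xi^\top\pi_{\rm o}=m$, and $\alpha(\xi)=2^q\theta m>0$. Choose a small ball of odd vectors around $\pi_{\rm o}$ on which $\alpha(y)\ge0.98\lambda_{\rm o}$ and $\xi^\top y\ge m/2$. For small $\zeta$, the vector $T_jy/\alpha(y)$ lies in this ball whenever $y$ lies in the ball or $y=\xi$. Iterating shows that the numerator in Eq. 10 is at least $c_1(0.98\lambda_{\rm o})^\ell$.

The same argument, with upper bounds on a ball of even vectors around $\pi_{\rm e}$, shows that the denominator is at most $c_2(1.02\lambda_{\rm e})^\ell$. The positive constants $c_1,c_2$ and the choice of $\zeta$ do not depend on $\ell$.

Since $0.95\cdot0.98/1.02>0.9$, there is $c>0$, independent of $d$, such that $E[x_ax_b]\ge c\,(0.9)^{2d}$ for all ports $a,b$. Hence $\Lambda\ge c^2(2\cdot0.9^4)^d$, which tends to infinity with $d$. □

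**Theorem 3 (Unbounded gain)** *Suppose that $(\Delta-1)\tanh\beta>1$. There is $w_0=w_0(\Delta,\beta)$ with the following property. For every $w\ge1$ and $\delta\in(0,1)$, some zero-field Ising model $P$ with degrees at most $\Delta$ and couplings in $(0,\beta]$ satisfies*

$$\mathrm{any}_{w_0}(P)\le\delta,\qquad\mathrm{sub}_w(P)\ge1/\delta.$$

**Proof:** Apply Lemma 5 to a core from Lemma 7. In a tree decomposition of the core, replace each vertex by its two copies. The new bags cover both cores and all the added edges of Eq. 5. Attaching trees does not increase the width, so $Q_\varepsilon$ has treewidth at most $w_0=2w_1+1$.

Let $P$ consist of $N$ disjoint copies of $P_\varepsilon$. The product of $N$ copies of $Q_\varepsilon$ gives the first inequality. Every subgraph approximation of $P$ is a product over the copies, so $\mathrm{sub}_w(P)=N\cdot\mathrm{sub}_w(P_\varepsilon)$, which gives the second. □

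Under the stronger assumption $(\Delta-1)\theta^4>1$, no gadget is needed. A complete $(\Delta-1)$-ary tree of depth $d$, with couplings $\beta$ and its leaves as ports, has gain at least $((\Delta-1)\theta^4)^d$. Two copies joined at corresponding leaves form a series-parallel graph, so one may take $w_0=2$.

## 6. Models with Deterministic Constraints

Algorithm VIP* was designed for models whose potentials contain zeroes. Geiger et al. (2006) call $Q$ *containable* when every minimal set of variables constrained within a potential of $P$ lies in a cluster of $Q$. Once equality constraints are allowed, Theorem 2 fails for every $\beta>0$, and a containable forest shows this.

**Theorem 4** *For every $w\ge1$, $\beta>0$ and $\delta\in(0,1)$, there is a binary pairwise model $P$ of maximum degree three, whose edges are equality constraints or Ising couplings in $(0,\beta]$, such that*

$$\mathrm{any}_1(P)\le\delta,\qquad\mathrm{sub}_w(P)\ge1/\delta.$$

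*The first bound is met by a containable distribution with the same support as $P$.*

**Proof:** Let the core be a path of equality constraints in which every vertex is a port. All entries of $M$ equal one, so the gain is the number of vertices, and Lemma 5 applies to a sufficiently long path.

On the support of $P_0$, all the products $x_ay_a$ are equal. The function $\varphi$ of Eq. 5 can therefore be placed on a single added edge. Each half is a tree, so $Q_\varepsilon$ factors over a tree that contains every equality constraint. It also has the same support as $P_\varepsilon$. Taking $N$ disjoint copies, as in Theorem 3, completes the proof. □

## 7. Discussion

We have compared arbitrary overlapping clusters with subgraphs of the target model. For Ising models of bounded degree, coupling and field, added edges improve the error by at most a constant factor below the uniqueness threshold, and can improve it by an unbounded factor above it. The examples above the threshold mix strong couplings with very weak ones. Corollary 1 shows that weak edges are necessary, since the gain is bounded at every temperature when all strengths are bounded away from zero.

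The results have several limitations. The constant obtained in Theorem 1 is exponential in $\Delta\log(1/p)$, so it leaves room for gains that matter in practice. The theorems compare optimal approximations and do not provide an efficient way to find the best subgraph. Approximations with auxiliary variables are not covered. Theorem 1 also requires positivity, so it does not apply directly to pedigree models with Mendelian constraints. The case $(\Delta-1)\tanh\beta=1$ remains open.

## References

Bidyuk, B. & Dechter, R. (2004). On finding minimal w-cutset. In *Uncertainty in Artificial Intelligence*.

Bouchard-Côté, A. & Jordan, M. I. (2009). Optimization of structured mean field objectives. In *Uncertainty in Artificial Intelligence*.

Carlson, C., Davies, E., Kolla, A., & Perkins, W. (2022). Computational thresholds for the fixed-magnetization Ising model. In *Symposium on Theory of Computing*. arXiv:2111.03033.

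Cover, T. M. & Thomas, J. A. (1991). *Elements of Information Theory*. Wiley.

Galanis, A., Štefankovič, D., & Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, *25*(4), 500–559.

Geiger, D., Meek, C., & Wexler, Y. (2006). A variational inference procedure allowing internal structure for overlapping clusters and deterministic constraints. *Journal of Artificial Intelligence Research*, *27*, 1–23.

Griffiths, R. B. (1967). Correlations in Ising ferromagnets. I. *Journal of Mathematical Physics*, *8*, 478–483.

Jain, V., Koehler, F., & Mossel, E. (2018). The mean-field approximation: Information inequalities, algorithms, and complexity. In *Conference on Learning Theory*. arXiv:1802.06126.

Jog, V. & Loh, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.

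Le, A. T. (2026). Continuous noisy-loop models. arXiv:2611.24213.

Nagamochi, H. & Ibaraki, T. (1992). A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica*, *7*, 583–596.

Saul, L. & Jordan, M. I. (1996). Exploiting tractable substructures in intractable networks. In *Advances in Neural Information Processing Systems*.

Sly, A. (2010). Computational transition at the uniqueness threshold. In *Foundations of Computer Science*.

Sly, A. & Sun, N. (2014). Counting in two-spin models on d-regular graphs. *Annals of Probability*, *42*(6), 2383–2416. Numbering follows arXiv:1203.2602.

Weitz, D. (2006). Counting independent sets up to the tree threshold. In *Symposium on Theory of Computing*.

Wiegerinck, W. (2000). Variational approximations between mean field theory and the junction tree algorithm. In *Uncertainty in Artificial Intelligence*.

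Xing, E. P., Jordan, M. I., & Russell, S. (2004). Graph partition strategies for generalized mean field inference. In *Uncertainty in Artificial Intelligence*.
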